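# On the Hardness of Exploiting Unlabeled Data to Predict a Linearly Separable Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the $n$ points to be classified are shown to an online learner in advance, the *halving* algorithm predicts any linearly separable labeling in $\mathbb R^d$ with $O(d\log n)$ mistakes, however small the margin. We prove that an efficient learner with a comparable bound would find a sparse vector planted in a random subspace, far inside the range where this is conjectured to be intractable. Under that conjecture there are sets of $d^{4/3-\delta}$ points on which efficient learners are wrong nearly half of the time. Moreover, over a wide range of margins $\gamma$, the best efficient mistake bound is $\Theta(d\log(1/\gamma))$ whether or not the unlabeled data is previewed.

## 1 Introduction

We study online linear classification over a known input space. The game begins with *nature* showing the *learner* a *pool* $X$ of $n$ unlabeled points in $\mathbb R^d$. On each trial nature selects a point of the pool, the learner guesses its label, and nature reveals the label. The labels agree with some halfspace, and the learner aims to make few mistakes.

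There are two classical bounds for this game. A learner that ignores the preview and runs a cutting-plane method takes polynomial time and makes $O(d\log(d/\gamma))$ mistakes, where $\gamma$ is the margin [20, 25]. A learner that uses the preview can list the $n^{O(d)}$ separable labelings of $X$ [5] and predict with the majority of those still consistent. This is the halving algorithm [18]. It makes $O(d\log n)$ mistakes regardless of the margin, but takes exponential time.

Herbster [13] showed that an efficient learner can profit from a preview when the inner product comes from a graph Laplacian. He ended by asking for an efficient algorithm that also has the strengths of halving. We take up this question for a general inner product, and give a negative answer under the *planted sparse vector conjecture* (Conjecture 1). Some assumption is unavoidable, since if $\mathrm P=\mathrm{NP}$ then approximate counting [24] makes halving efficient.

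In Section 4 we construct a random pool and a separable sequence of examples from it. Our main result, Theorem 3, is unconditional. It converts any learner that does noticeably better than coin tossing on this sequence into an algorithm that finds a planted sparse vector.

In Section 5 we derive two lower bounds from the conjecture. First, for pools of size $n=d^{4/3-\delta}$, the mistake bound $M$ of any efficient learner satisfies

$$M\ \ge\ \left(\tfrac12-o(1)\right)n ,$$

whereas halving makes $O(d\log d)$ mistakes. Second, for pools of polynomial size and $d^{150}\le 1/\gamma\le\exp(d^{1/3-\delta})$, the best efficient bound is

$$M=\Theta\big(d\log(1/\gamma)\big).$$

In this range the unlabeled data can save an unrestricted learner a polynomial factor, but saves an efficient learner at most a constant factor. Both bounds hold for randomized learners with predictions of any form.

## 2 Background

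Mistake bounds that are attainable but not efficiently attainable were first exhibited by Blum [3], with a concept class built from a one-way function. Servedio [23] obtained gaps for attribute-efficient learning, again with specially built classes. For halfspaces, Daniely, Linial and Shalev-Shwartz [6] proved a conditional gap in sample complexity in the agnostic setting. We know of no earlier polynomial gap for the mistake bound of halfspaces on separable data, where a consistent hypothesis can always be found by linear programming.

### 2.1 Prediction with a Preview

The POUNCE algorithm of [13] combines a nearest neighbor rule with a perceptron-like update. For a Laplacian kernel its mistakes are bounded by a cover number of the pool plus a margin term. The same paper gives a task on which POUNCE errs three times, while any learner without a preview errs on half of the trials in expectation. The comparison with halving was pursued on graphs in [14].

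Prior knowledge of the inputs has mostly been studied without regard to running time. See [2] for a known sequence of inputs, [10] for a known distribution, and [11, 19] for recent work on related online models. If the learner may *query* the labels of arbitrary points, then a pool can be labeled with $\tilde O(d\log n)$ queries [15].

### 2.2 Sparse Vectors Appear Hard to Find

Suppose that an $m$-dimensional subspace of $\mathbb R^N$ is spanned by $m-1$ random vectors and one vector of which only a fraction $\rho$ of the entries is nonzero. The task is to find the sparse vector.

Up to logarithmic factors, linear programming succeeds when $\rho\ll1/\sqrt m$ [8]. Sum-of-squares and spectral methods [1, 16] go further, and Mao and Wein [21] proved that a spectral method succeeds when $\rho m\ll\sqrt N$. They also proved that low-degree polynomials fail even to detect the vector when $\rho m\gg\sqrt N$. They offered this as evidence that recovery is intractable there when the nonzero entries are Gaussian. The distribution of the entries matters, because lattice reduction finds vectors with discrete entries [9, 26].

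Hardt and Moitra [12] studied a related worst-case problem. Hidden linear dependencies among Gaussian features were used in [4, 17] to give evidence of hardness for sparse regression. We borrow two further ideas. As in [3], our examples are ordered so that later ones give away only earlier secrets. As in the search-to-decision reduction of [22], we test a guess by a rerandomization that is harmless exactly when the guess is correct.

## 3 Preliminaries

Vectors and matrices are written in bold. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $[\mathbf A,\mathbf B]$ denotes concatenation of columns. A *Gaussian* vector or matrix has independent standard normal entries, and a *Haar* matrix is a uniformly random orthogonal matrix. Newly introduced random objects are independent unless stated otherwise. Total variation distance is written $d_{TV}$.

A sequence of examples $(\mathbf x,y)\in X\times\{-1,1\}$ has *margin* $\gamma$ if some $\mathbf u\neq\mathbf 0$ satisfies

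$$y\langle \mathbf u,\mathbf x\rangle\ \ge\ \gamma\,\|\mathbf u\|\max_{\mathbf x'\in X}\|\mathbf x'\|$$

on every example. Pools have rational coordinates. A learner is *efficient* if its time per trial is polynomial in the bit length of the pool. We clock the learner, so that it also returns predictions on sequences that are not separable. Mistakes of a randomized learner are counted in expectation.

### 3.1 The Planted Sparse Vector

For $\mathbf s\in\mathbb R^N$ and a unit vector $\mathbf v\in\mathbb R^k$, let $\mathcal P_k(\mathbf s\mid\mathbf v)$ be the law of the $N\times k$ matrix $[\mathbf s,\boldsymbol\Gamma]\mathbf Q$. Here $\boldsymbol\Gamma$ is Gaussian and $\mathbf Q$ is any orthogonal matrix with first row $\mathbf v^\top$. The rows of this matrix are independent and normal, with means $\mathbf s(i)\mathbf v$ and covariance $\mathbf I-\mathbf v\mathbf v^\top$. When $\mathbf v$ is uniform on the sphere we write $\mathcal P_k(\mathbf s)$.

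Let $\nu_\rho$ be the law of a variable $\beta$ that is $0$ with probability $1-\rho$ and is $N(0,1/\rho)$ otherwise. Let $\nu_{\rho,\sigma}$ be the law of $\sqrt{1-\sigma^2}\,\beta+\sigma g$, where $g$ is standard normal. All these laws have second moment one. Note that $\nu_{\rho,0}=\nu_\rho$ and that $\nu_{\rho,1}$ is standard normal.

**Conjecture 1 (planted sparse vector, cf. [21]).** *Fix $\delta>0$ and a randomized polynomial-time algorithm. Let $m$ be sufficiently large, and let $N\ge m$ and $\rho\le 1/2$ satisfy*

$$\rho m\ \ge\ m^{\delta}\sqrt N. \tag{1}$$

*Given $\rho$ and $\mathbf Z\sim\mathcal P_m(\mathbf s)$ with $\mathbf s\sim\nu_\rho^N$, the algorithm outputs the support of $\mathbf s$ with probability less than $1/2$.*

The algorithm may read polynomially many bits of each entry. The support determines $\mathbf s$ up to sign, because the rows outside it span $\mathbf v^\perp$.

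We need two ways to generate a planted matrix. The first isolates one column. The second adds rows on which $\mathbf s$ vanishes, without knowledge of $\mathbf s$ or $\mathbf v$.

**Lemma 2.** *(a) Let $\boldsymbol\xi$ be a Gaussian vector, $\mathbf G$ a Gaussian matrix with $2m-2$ columns, and $\mathbf O$ Haar. Let $c$ be the first coordinate of a uniform unit vector in $\mathbb R^{2m}$, let $\bar c=\sqrt{1-c^2}$, and set*

$$\mathbf a=\bar c\,\mathbf s-c\,\boldsymbol\xi,\qquad \mathbf b=c\,\mathbf s+\bar c\,\boldsymbol\xi. \tag{2}$$

*Then $[\mathbf b,[\mathbf a,\mathbf G]\mathbf O]\sim\mathcal P_{2m}(\mathbf s)$.*

*(b) Let $\mathbf Z\sim\mathcal P_m(\mathbf s\mid\mathbf v)$. Let $\mathbf W=(\mathbf R\mathbf R^\top)^{1/2}$ for a Gaussian $m\times(2m-1)$ matrix $\mathbf R$. Let $\boldsymbol\Gamma$ be Gaussian with $m$ columns, and let $\mathbf O$ be Haar. Then*

$$\begin{pmatrix}\mathbf W&\mathbf 0\\ \boldsymbol\Gamma&\mathbf Z\end{pmatrix}\mathbf O\ \sim\ \mathcal P_{2m}(\mathbf s'), \tag{3}$$

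*where $\mathbf s'$ is $\mathbf s$ preceded by $m$ zeros.*

*Proof.* (a) The matrix is $[\mathbf s,\boldsymbol\xi,\mathbf G]$ times an independent orthogonal matrix with first row $(c,\ \bar c\,\mathbf e_1^\top\mathbf O)$. This row is uniform on the sphere.

(b) A sample of $\mathcal P_{2m}(\mathbf s')$ is

$$\begin{pmatrix}\mathbf R&\mathbf 0\\ \mathbf H&\mathbf s\end{pmatrix}\mathbf O$$

with $\mathbf H$ Gaussian. Choose an orthogonal $\mathbf Q$, depending only on $\mathbf R$, with $\mathbf R\mathbf Q=[\mathbf W,\mathbf 0]$. Then $\mathbf H\mathbf Q=[\boldsymbol\Gamma,\boldsymbol\Gamma']$ is Gaussian and independent of $\mathbf R$. Also $[\boldsymbol\Gamma',\mathbf s]$ times a fixed orthogonal matrix has the law of $\mathbf Z$. Both orthogonal factors are absorbed by $\mathbf O$. □

## 4 The Locked Pool

The hard instance is given in Figure 1. Each point consists of a row of a matrix $\mathbf F$ followed by a noisy linear measurement of that row. The noise has $T$ widely separated scales, and the noise at scale $t$ is a sparse vector $\mathbf s_t$, which we call a *lock*. The labels of phase $t$ are written just below scale $t$, so reading them amounts to finding which measurements are exact at that scale.

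The points of later phases eventually betray the lock. But each lock spoils only a fraction $\rho$ of the rows, so the same dimensions can be used about $1/\rho$ times.

---

**Parameters:** $\alpha\in(0,\frac12)$ and integers $m$, $T$, $q=2^h$ with $2\le T,q\le m$. Set
$$r=mT,\qquad \rho=\alpha/T,\qquad \varepsilon=m^{-25},\qquad \gamma=\varepsilon^{2T+2}.$$
Split the rows $\{1,\dots,r\}$ into blocks $B_1,\dots,B_T$ of size $m$.

**Locks:** For $t\le T$, let $\mathbf s_t\in\mathbb R^r$ vanish on $B_t$ and have independent $\nu_\rho$ entries elsewhere. Draw $c_t$ and $\boldsymbol\xi_t$, and form $\mathbf a_t,\mathbf b_t$ from $\mathbf s_t$ by (2). Let $\mathbf b_{T+1}$ be Gaussian.

**Secrets:** Let $\mathbf p_t\in\mathbb R^r$ vanish off $B_t$ and have independent uniform entries from $\{1,\dots,q\}$ on $B_t$.

**Pool:** With $\mathbf G$ a Gaussian $r\times(2m-2)$ matrix and $\mathbf O$ Haar, put
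$$\mathbf F=[\mathbf G,\mathbf a_1,\dots,\mathbf a_T]\,\mathbf O,\qquad \boldsymbol\theta=\sum_{t=1}^T\varepsilon^{2t}(\mathbf b_t+\varepsilon\mathbf p_t)+\gamma\,\mathbf b_{T+1}.$$
For $i\in B_t$ and $1\le j<q$ the pool contains
$$\mathbf x_{ij}=\big(\mathbf F_i,\ \boldsymbol\theta(i)-\varepsilon^{2t+1}(j+\tfrac12)\big),$$
where $\mathbf F_i$ is row $i$ of $\mathbf F$. Each coordinate is rounded to an adjacent multiple of $\gamma$ by unbiased random rounding.

**Sequence:** A row $i\in B_t$ is *live* if $\mathbf s_\tau(i)=0$ for all $\tau<t$. For a live row, $\mathbf x_{ij}$ has label $+1$ iff $\mathbf p_t(i)>j$. In phase $t=1,\dots,T$, nature takes the live rows of $B_t$ in order. For each it presents the $h$ examples of a binary search for $\mathbf p_t(i)$.

**Fig. 1.** The random instance

---

The pool has $mT(q-1)$ points and dimension less than $3m$. The labels presented for row $i$ are the binary digits of $\mathbf p_t(i)-1$. The vector $\mathbf b_{T+1}$ is needed only in Section 4.2.

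**Theorem 3.** *Fix $\alpha$, and let $m$ be sufficiently large.*

*(a) With probability $1-O(1/m)$ the sequence of Figure 1 has margin $\gamma=m^{-50(T+1)}$.*

*(b) Suppose that a learner, given the pool in advance, makes at most $(\frac12-\alpha)\,mTh$ mistakes in expectation on the instance of Figure 1. Then for some $N=\Theta(mT\log m)$ there is an algorithm that, given $\mathbf Z\sim\mathcal P_m(\mathbf s)$ with $\mathbf s\sim\nu_\rho^N$, outputs the support of $\mathbf s$ with probability $1-O(1/m)$. It runs the learner $\mathrm{poly}(m)$ times and otherwise takes polynomial time.*

We describe the algorithm in exact arithmetic. Its input affects its output only through randomly rounded pools. An error of $\eta$ in a coordinate changes the law of the rounded coordinate by at most $\eta/\gamma$. Hence polynomially many bits of precision suffice.

### 4.1 Proof of Theorem 3

We first show that a little dense noise in a lock hides the secret even from an unbounded learner.

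**Lemma 4.** *Let $B$ be a set of $m$ out of $r\le m^2$ rows, and let $\sigma\in[m^{-7},1]$. Let $\mathbf s$ vanish on $B$ and have independent $\nu_{\rho,\sigma}$ entries elsewhere, and let $\mathbf A\sim\mathcal P_{2m}(\mathbf s)$. If $\boldsymbol\Delta$ is a fixed matrix supported on the rows $B$ with $\|\boldsymbol\Delta\|\le m^{-20}$, then*

$$d_{TV}(\mathbf A,\mathbf A+\boldsymbol\Delta)=O(1/m).$$

*Proof.* Off $B$ write $\mathbf s=\boldsymbol\mu+\sigma\mathbf g$ with $\mathbf g$ Gaussian, and condition on $\boldsymbol\mu$. Let $\mathbf P$ consist of the rows of $\mathbf A$ in $B$, and $\mathbf Y$ of the other rows. We compute their joint density.

The law of $\mathbf P$ is invariant under right multiplication by orthogonal matrices, and $\mathbf P\mathbf P^\top$ is Wishart with $2m-1$ degrees of freedom. A Gaussian $m\times2m$ matrix has the same invariance, and its Gram matrix is Wishart with $2m$ degrees of freedom. The ratio of the two Wishart densities is proportional to $\det(\mathbf P\mathbf P^\top)^{-1/2}$.

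By the same invariance, given $\mathbf P$ the planted direction $\mathbf v$ is uniform on the unit sphere of $\ker\mathbf P$. Given $\mathbf P$ and $\mathbf v$, the rows of $\mathbf Y$ are independent. They are $N(\boldsymbol\mu(i),\sigma^2)$ along $\mathbf v$ and standard normal on $\mathbf v^\perp$. The joint density is therefore

$$f(\mathbf P,\mathbf Y)=C\,e^{-(\|\mathbf P\|^2+\|\mathbf Y\|^2)/2}\ \det(\mathbf P\mathbf P^\top)^{-1/2}\ \mathbb E_{\mathbf v}\,e^{\psi(\mathbf Y\mathbf v)}, \tag{4}$$

where $\mathbf v$ is a uniform unit vector of $\ker\mathbf P$ and

$$\psi(\mathbf z)=\frac{\|\mathbf z\|^2}2-\frac{\|\mathbf z-\boldsymbol\mu\|^2}{2\sigma^2}.$$

Call $(\boldsymbol\mu,\mathbf A)$ *typical* if $\|\boldsymbol\mu\|,\|\mathbf A\|\le m^2$ and the least singular value of $\mathbf P$ is at least $1$. The norm bounds fail with probability $O(1/m)$ by Markov's inequality. The least singular value of a Gaussian $m\times(2m-1)$ matrix is below $\sqrt{2m-1}-\sqrt m-\lambda$ with probability at most $e^{-\lambda^2/2}$ [7]. Thus the pair is typical with probability $1-O(1/m)$.

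Fix a typical pair, put $\eta=\|\boldsymbol\Delta\|$, and let $\mathbf P'$ be the rows $B$ of $\mathbf A-\boldsymbol\Delta$. When $\mathbf P$ is replaced by $\mathbf P'$, the logarithms of the three factors in (4) change as follows.

- The first changes by $O(m^2\eta)$.
- Each singular value moves by at most $\eta$, so the second changes by $O(m\eta)$.
- A unit vector $\mathbf v\in\ker\mathbf P$ has $\|\mathbf P'\mathbf v\|\le\eta$, and so lies within $2\eta$ of $\ker\mathbf P'$. Matching principal vectors gives an isometry between the two kernels that moves unit vectors by at most $4\eta$. This moves $\mathbf Y\mathbf v$ by at most $4m^2\eta$, and $\psi(\mathbf Y\mathbf v)$ by $O(m^4\eta/\sigma^2)$. The third changes by no more than this.

Hence $f(\mathbf A-\boldsymbol\Delta)\ge(1-O(m^{-2}))f(\mathbf A)$ for typical pairs. The conditional distance is $\int(f(\mathbf A)-f(\mathbf A-\boldsymbol\Delta))_+\,d\mathbf A$, and averaging over $\boldsymbol\mu$ proves the lemma. □

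Define the *score* of phase $t$ by

$$S_t=\frac{\#\{\text{mistakes in phase }t\}+\frac h2\,\#\{i\in B_t: i\text{ is not live}\}}{mh}\ \in[0,1].$$

A row of $B_t$ fails to be live with probability at most $(t-1)\rho$, and the average of this over $t$ is at most $\alpha/2$. The learner of part (b) therefore satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\,S_t\ \le\ \frac12-\frac{3\alpha}4. \tag{5}$$

The following *experiment* takes an index $t$ and an $(r-m)\times m$ matrix $\mathbf Z$, and uses $\mathbf Z$ in place of the $t$th lock.

1. Form $\mathbf A$ from $\mathbf Z$ by (3), with the $m$ new rows placed in $B_t$. Write $\mathbf A=[\mathbf b_t,\mathbf A']$.
2. Draw the other locks, $\mathbf b_{T+1}$, and all the secrets as in Figure 1.
3. Set $\mathbf F=[\mathbf A',(\mathbf a_\tau)_{\tau\ne t}]\,\mathbf O$ with $\mathbf O$ Haar, and build the pool.
4. Run the learner through phases $1,\dots,t$ and return $S_t$.

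The examples of these phases depend only on the pool, the secrets, and $\mathbf s_1,\dots,\mathbf s_{t-1}$. So the experiment needs no knowledge of the vector planted in $\mathbf Z$.

**Lemma 5.** *Let $\mathbf Z\sim\mathcal P_m(\mathbf s\mid\mathbf v)$, where $\mathbf v$ is arbitrary and $\mathbf s$ has independent $\nu_{\rho,\sigma}$ entries. If $\sigma=0$, the experiment returns a score with the same law as $S_t$ in Figure 1. If $\sigma\ge m^{-7}$, its expected score is at least $\frac12-O(1/m)$.*

*Proof.* Let $\sigma=0$. By the two parts of Lemma 2, $\mathbf A$ has the law of $[\mathbf b_t,[\mathbf a_t,\mathbf G]\mathbf O']$, with $\mathbf a_t,\mathbf b_t,\mathbf G$ as in Figure 1 and $\mathbf O'$ Haar. The Haar matrix of step 3 absorbs $\mathbf O'$ and the order of the columns. So the pool, the secrets and the earlier locks have the joint law of Figure 1.

Now let $\sigma\ge m^{-7}$. The pool depends on $\mathbf A$ and $\mathbf p_t$ only through $\mathbf A+\varepsilon\mathbf p_t\mathbf e_1^\top$, and $\|\varepsilon\mathbf p_t\|\le\varepsilon q\sqrt m\le m^{-20}$. Suppose we build the pool from $\mathbf A$ instead, while keeping the labels determined by $\mathbf p_t$. By Lemma 4, applied for each value of $\mathbf p_t$, this changes the expected score by $O(1/m)$.

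After the change, the pool and the earlier phases are independent of $\mathbf p_t$. Each point presented in phase $t$ depends on $\mathbf p_t$ only through labels already revealed. Every label of that phase is therefore a fair coin independent of the prediction, and the expected score is exactly $\frac12$. □

*Proof of Theorem 3.* (a) The density of $c_t$ is $O(\sqrt m)$, so with probability $1-O(m^{-3/2})$ every $|c_t|$ is at least $m^{-3}$. The entries of $\mathbf s_t,\mathbf a_t,\mathbf b_t$ and $\mathbf G$ have second moments at most one. By Markov's inequality, with probability $1-O(1/m)$ all of $\|\mathbf s_t\|$, $\|\mathbf b_t\|$ and $\|\mathbf F\|$ are at most $m^2$. Assume both events. Then every point of the pool has norm at most $2m^2$.

From (2) we have $\mathbf b_t+(\bar c_t/c_t)\mathbf a_t=\mathbf s_t/c_t$. Define

$$\mathbf w=\mathbf O^\top\big(\mathbf 0,\ \varepsilon^2\bar c_1/c_1,\ \dots,\ \varepsilon^{2T}\bar c_T/c_T\big)^\top,\qquad \mathbf u=(\mathbf w,1).$$

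Then $\|\mathbf u\|\le2$ and $\mathbf F\mathbf w=\sum_t\varepsilon^{2t}(\bar c_t/c_t)\mathbf a_t$. A live row $i\in B_t$ has $\mathbf s_\tau(i)=0$ for all $\tau\le t$. Before rounding we therefore have

$$\langle\mathbf u,\mathbf x_{ij}\rangle=\varepsilon^{2t+1}\Big(\mathbf p_t(i)-j-\tfrac12\Big)+\sum_{\tau=t+1}^T\varepsilon^{2\tau}\frac{\mathbf s_\tau(i)}{c_\tau}+\gamma\,\mathbf b_{T+1}(i).$$

The first term has the sign of the label and magnitude at least $\varepsilon^{2t+1}/2$. The other terms and the rounding error total $O(\varepsilon^{2t+2}m^5)$, which is at most $\varepsilon^{2t+1}/4$. Hence every example satisfies

$$y\langle\mathbf u,\mathbf x\rangle\ \ge\ \varepsilon^{2T+1}/4\ \ge\ \gamma\cdot2\cdot2m^2,$$

as required.

(b) Let $K=\lceil160\alpha^{-2}\ln m\rceil$ and $N=2Kr$, so that $N\le m^3$. Split the rows of the input into two halves, and form $K$ disjoint batches of $r-m$ rows in each half. Let $\mathbf v$ be the planted direction. For each row $\mathbf z$ we must decide whether $\langle\mathbf z,\mathbf v\rangle=0$.

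Put $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$ and $\boldsymbol\Pi=\mathbf I-\hat{\mathbf z}\hat{\mathbf z}^\top$. For each batch $\mathbf Z'$ in the half not containing $\mathbf z$, draw a Gaussian vector $\mathbf g$ and form

$$\mathbf Z''=\mathbf Z'\boldsymbol\Pi+\mathbf g\hat{\mathbf z}^\top.$$

Run the experiment on $\mathbf Z''$ with a fresh uniform $t$. Declare that $\langle\mathbf z,\mathbf v\rangle=0$ if the average of the $K$ scores is below $\frac12-\frac\alpha4$.

To analyze this test, condition on $\mathbf v$ and $\mathbf z$. The $K$ scores are then independent. Let $\sigma=|\langle\hat{\mathbf z},\mathbf v\rangle|$, and write $\boldsymbol\Pi\mathbf v=\sqrt{1-\sigma^2}\,\mathbf v'$ with $\mathbf v'$ a unit vector. A row of $\mathbf Z'$ with planted value $\beta$ becomes a normal vector with mean $\beta\,\boldsymbol\Pi\mathbf v$ and covariance

$$\boldsymbol\Pi(\mathbf I-\mathbf v\mathbf v^\top)\boldsymbol\Pi+\hat{\mathbf z}\hat{\mathbf z}^\top=\mathbf I-(1-\sigma^2)\mathbf v'\mathbf v'^\top.$$

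Thus $\mathbf Z''\sim\mathcal P_m(\mathbf s''\mid\mathbf v')$, where $\mathbf s''$ has independent $\nu_{\rho,\sigma}$ entries.

By Lemma 5 and (5), the expected score is at most $\frac12-\frac{3\alpha}4$ if $\sigma=0$, and at least $\frac12-\frac\alpha8$ if $\sigma\ge m^{-7}$. In either case Hoeffding's inequality shows that the test errs with probability at most $\exp(-K\alpha^2/32)\le m^{-5}$.

Finally, with probability $1-O(1/m)$ every nonzero entry of $\mathbf s$ has magnitude at least $m^{-4}$, and every row has norm at most $m^3$. Then every row falls under one of the two cases. A union bound over the $N$ tests completes the proof. □

### 4.2 Tolerating Noise

One might suspect that the exact zeros in Conjecture 1 allow some algebraic attack. At the cost of more rows, the same learner also detects a planted vector whose entries have been perturbed by inverse-polynomial noise.

**Theorem 6.** *Under the hypothesis of Theorem 3(b), let $\sigma_0=m^{-110}$. For some $N=\Theta(mT^3\log m)$ there is an algorithm that distinguishes $\mathcal P_m(\mathbf s)$, with $\mathbf s\sim\nu_{\rho,\sigma_0}^N$, from a Gaussian matrix with error probability $O(1/m)$. It runs the learner $\mathrm{poly}(m)$ times and otherwise takes polynomial time.*

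*Proof.* For $1\le k\le T+1$, let *instance $k$* be that of Figure 1, except that for $\tau\ge k$ the entries of $\mathbf s_\tau$ off $B_\tau$ are standard normal. For $t\le k$, let $E(t,k)$ be the expected score of phase $t$ in instance $k$.

The average of $E(t,T+1)$ over $t$ is bounded by (5). The proof of Lemma 5 does not use the distribution of the other locks. So with $\sigma=1$ it gives $E(t,t)\ge\frac12-O(1/m)$.

Given an $(r-m)\times m$ matrix $\mathbf Z$ and $t\le k\le T$, build instance $k$ using $\mathbf Z$ for the $k$th lock, as in the experiment, and return $S_t$. The expected score is $E(t,k)$ if $\mathbf Z$ is Gaussian. It is $E(t,k+1)$ if $\mathbf Z$ is planted with $\sigma=0$. We claim that replacing $\sigma=0$ by $\sigma_0$ changes the latter by $O(m^{-2})$.

Put $B_{T+1}=\emptyset$. For $\tau>k$, the entries of $\mathbf b_\tau$ off $B_\tau$ are standard normal. They are independent of everything else used to build the pool and the first $t$ phases, because (2) is an orthogonal transformation. Every row lies outside $B_{k+1}$, or else $k<T$ and it lies outside $B_{k+2}$. Hence the score depends on $\mathbf A$ only through $\mathbf A+\boldsymbol\zeta\mathbf e_1^\top$. Here $\boldsymbol\zeta$ is used nowhere else, and has independent centered normal entries with standard deviations $\lambda_i\ge\varepsilon^4$.

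Condition on the planted direction $\mathbf v$ and the planted vector $\mathbf s$ of $\mathbf A$. Row $i$ of $\mathbf A+\boldsymbol\zeta\mathbf e_1^\top$ is normal, with mean $\mathbf s(i)\mathbf v$ and covariance $\mathbf I-\mathbf v\mathbf v^\top+\lambda_i^2\mathbf e_1\mathbf e_1^\top$. Writing $v_1=\mathbf v(1)$, the vector $\mathbf v$ is $\mathbf e_1/v_1$ plus a vector of $\mathbf v^\perp$ of norm at most $1/|v_1|$. So changing $\mathbf s$ to $\mathbf s'$ changes the law of the matrix by at most

$$\frac{\|\mathbf s-\mathbf s'\|}{\varepsilon^4|v_1|}$$

in total variation. The exact and noisy vectors can be coupled with $\mathbb E\|\mathbf s-\mathbf s'\|\le2\sigma_0m$. Also $|v_1|\ge m^{-3}$ except with probability $O(m^{-5/2})$. This proves the claim.

Now choose $t$ and $k$ independently and uniformly from $\{1,\dots,T\}$, and return $0$ if $t>k$. Summing over $k$ telescopes. The mean output for Gaussian input exceeds that for noisy planted input by at least

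$$\frac1{T^2}\sum_{t=1}^T\big(E(t,t)-E(t,T+1)\big)-O(m^{-2})\ \ge\ \frac{\alpha}{2T}.$$

Estimate the mean from $\Theta(T^2\log m)$ disjoint batches of the input, which are independent given the planted direction. Compare it with an estimate from as many freshly drawn Gaussian batches. Hoeffding's inequality gives the result. □

## 5 Lower Bounds for Efficient Learners

**Theorem 7.** *Assume Conjecture 1 and fix $\delta\in(0,\frac13)$. Every efficient learner that previews the pool satisfies the following as $d\to\infty$.*

*(a) Let $n=\lfloor d^{4/3-\delta}\rfloor$. There are a pool of at most $n$ points in $\mathbb R^d$ and a separable sequence from it on which the learner makes at least $(\frac12-o(1))\,n$ mistakes.*

*(b) Let $\gamma=\gamma(d)$ be computable in polynomial time, with $d^{150}\le1/\gamma\le\exp(d^{1/3-\delta})$. There are a pool of at most $d^3$ points in $\mathbb R^d$ and a sequence of margin $\gamma$ from it on which the learner makes $\Omega(d\log(1/\gamma))$ mistakes. The implied constant is absolute.*

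*Proof.* Take $m=\lfloor d/3\rfloor$ and pad the points with zeros. If $T=O(m^{1/3-\delta})$, the parameters of Theorem 3(b) satisfy

$$\frac{\rho m}{\sqrt N}=\Theta\left(\sqrt{\frac{m}{T^3\log m}}\right)\ \ge\ m^\delta$$

for large $m$, which is (1). The conjecture then implies that the learner makes more than $(\frac12-\alpha)mTh$ mistakes in expectation on the random instance. Instances that fail the margin condition of Theorem 3(a) contribute only $O(Th)$. So some instance of margin $m^{-50(T+1)}$ forces at least $(\frac12-2\alpha)mTh$ mistakes.

For (a), take $q=2$ and $T=\lfloor n/m\rfloor$. Then $mT=(1-o(1))n$, and $\alpha>0$ is arbitrary.

For (b), take

$$\alpha=\tfrac18,\qquad h=\lfloor\log_2m\rfloor,\qquad T=\left\lfloor\frac{\ln(1/\gamma)}{50\ln m}\right\rfloor-1.$$

Then $T\ge2$, the margin is at least $\gamma$, and $mTh=\Theta(d\log(1/\gamma))$. □

Suppose instead that the noisy detection problem of Theorem 6 is intractable under (1). The same proof, with $T^5$ in place of $T^3$, gives Theorem 7 for $\delta<\frac15$ with the exponents $\frac43$ and $\frac13$ replaced by $\frac65$ and $\frac15$.

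### The Computational Value of Unlabeled Data

Consider pools of at most $d^3$ points and a margin in the range of Theorem 7(b). Under Conjecture 1, the three kinds of learner compare as follows.

| Learner | Best mistake bound |
|---|---|
| Efficient, without a preview | $\Theta(d\log(1/\gamma))$ |
| Efficient, with a preview | $\Theta(d\log(1/\gamma))$ |
| Unrestricted, with a preview | $O(d\log d)$ |

The upper bound in the first two rows is the cutting-plane bound, and the last row is halving. The pool contains enough information to save a factor of $\log(1/\gamma)/\log d$, which may be nearly $d^{1/3}$. No efficient learner can extract it. Supplying the kernel matrix does not help, since it can be computed from the pool.

The instance also separates the two kinds of structure that POUNCE combines. Its pool consists of $mT$ tight clusters, each a short segment before rounding. A learner that treats the clusters as unrelated, and runs halving on the threshold within each, makes $O(mTh)$ mistakes. Our lower bound says that this is optimal among efficient learners up to a constant factor. This holds even though one halfspace, in dimension much smaller than the number of clusters, explains all the labels.

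Much less than Conjecture 1 is needed to rule out an efficient substitute for halving. Suppose an efficient learner made at most $d\cdot\mathrm{polylog}(n)$ mistakes on all separable sequences. Theorem 3, with $q=2$ and $T=\mathrm{polylog}(m)$, would then find a planted vector of density $1/\mathrm{polylog}(m)$ from $m\cdot\mathrm{polylog}(m)$ rows. The methods of Section 2.2 need $m^2/\mathrm{polylog}(m)$ rows at that density.

## 6 Discussion

We have reduced the planted sparse vector problem to online classification of a previewed, linearly separable pool. The reductions are unconditional, while the lower bounds rest on the conjectured hardness of that problem. Under the conjecture, the efficient counterpart of halving sought in [13] does not exist for general kernels. Our kernels are not Laplacian kernels, so the result places no such limit on graph labeling.

The exponent $\frac43$ is the limit of this argument. With $T$ phases we need about $mT$ rows and locks of density about $1/T$, and the spectral threshold of [21] is reached at $T\approx m^{1/3}$. We do not determine the best efficient bound for larger pools with unrestricted margin. In particular, we leave open whether an efficient learner can always achieve $\mathrm{poly}(d,\log n)$ mistakes, and whether a polynomial gap follows from a standard cryptographic assumption.
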